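\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\cO{\mathcal{O}}
\def\cI{\mathcal{I}}
\def\cC{\mathcal{C}}

\begin{document}

\title{The exact number of fixed samples for stable exponential analysis\\
with many terms in seven or more variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cuyt and Lee recover a $d$-variate sum of $n$ exponentials from $(d+1)n$
samples, provided that no frequencies collide along the sampling direction.
We determine how many samples are needed when one set of points has to serve
for all sums. Let $d\ge7$, let $n$ exceed an absolute constant, and let the
frequencies range over a bounded subset of $\C^d$ with nonempty interior,
without any separation condition. Then the smallest sample set that determines
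every sum stably has exactly $(d+1)(2n-1)$ points. The same number results if,
instead of stability, we ask that uniqueness survive small displacements of
the points. Almost every smaller set fails even on exact data. The lower bound
comes from rigid clusters of frequencies, which we construct from arrangements
of planes in three-space.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 42A15, 41A63, 14C05.
\end{abstract}

\section{Introduction}

In multivariate exponential analysis one wants to identify a function
\[
f(x)=\sum_{j=1}^n\alpha_j\exp(\langle\phi_j,x\rangle),\qquad
\alpha_j\in\C,\quad \phi_j\in\Omega\subset\C^d,\quad
\langle\phi_j,x\rangle=\sum_{i=1}^d\phi_{ji}x_i,
\]
from its values on a finite set $X\subset\R^d$. We denote the set of these
functions by $E_n(\Omega)$. Throughout, $\Omega$ has nonempty interior, and $X$
is fixed before $f$ is given. We call $X$ \emph{determining} if different
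elements of $E_n(\Omega)$ differ on $X$. We call it \emph{robust} if it is
determining and remains so after every sufficiently small displacement of its
points. We call it \emph{stable} if, for some constant $C$,
\begin{equation}\label{stable}
\sup_{x\in\R^d,\ \|x\|\le1}|f(x)-g(x)|\le C\max_{x\in X}|f(x)-g(x)|,
\qquad f,g\in E_n(\Omega).
\end{equation}
Stability is required of the function only, and $C$ may be arbitrarily large.
A stable set is determining.

For $d=1$, Prony's method needs $2n$ equidistant samples under the Nyquist
condition. For $d>1$, Cuyt and Lee \cite{CL} bring the count down to the number
$(d+1)n$ of parameters. They assume that the frequencies have distinct
projections on the first sampling direction, and otherwise they collect further
samples adaptively. Our question is how close to $(d+1)n$ one can stay when the
points are fixed and no sum is excluded.

On the integer lattice, fixed sets of size $O(n^d)$ are given in \cite{KPRO}.
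The work of Sauer \cite{Sa} and of Diederichs, Kolountzakis and Papageorgiou
\cite{DKP} reduces this to $O(n\log^{d-1}n)$. Off the lattice, a general theorem
of Sontag on analytic families \cite{So} shows that $2(d+1)n+1$ generic points
suffice.

The closest earlier work concerns $N$-regular maps, which send any $N$ distinct
points to linearly independent vectors. Indeed, $X$ is determining exactly when
$\phi\mapsto(\exp\langle\phi,x\rangle)_{x\in X}$ is $2n$-regular on $\Omega$.
The topological bound of Blagojevi\'c, Cohen, L\"uck and Ziegler \cite{BCLZ}
therefore gives $|X|\ge d(q-1)+1$ for every prime $q\le2n$. Buczy\'nski,
Januszkiewicz, Jelisiejew and Micha\l ek \cite{BJJM} construct $N$-regular maps
on a small ball by avoiding the \emph{areole}, the variety swept out by the
limiting spans of $N$ coalescing points. A dimension estimate for it yields
$(d+1)(N-1)$ coordinates. They improve this to $d(N-1)+1$ for $d\le2$ or
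$N\le9$, and conjecture the latter value for continuous maps in general.
Jelisiejew and Keneshlou \cite{JK} extend the improvement to $N\le11$. They also
show that the underlying dimension count fails for $N\ge14$ and
$d=\lfloor N/2\rfloor-1$.

We show that, for $d\ge7$ and all large $N$, the estimate $(d+1)(N-1)$ cannot be
lowered even by one. For sampling this has the following consequence.

\begin{theorem}\label{main}
There is an absolute constant $n_0$ such that the following holds for all
$d\ge7$, $n\ge n_0$ and $\Omega\subset\C^d$ with nonempty interior. Put
\[
D=(d+1)(2n-1).
\]
\begin{enumerate}
\item[(a)] No set of fewer than $D$ points is stable.
\item[(b)] For $m<D$, every $X\in(\R^d)^m$ outside the zero set of a certain
nonzero polynomial admits two different sums in $E_n(\Omega)$, each with exactly
$n$ terms, that agree on $X$. In particular, no set of fewer than $D$ points is
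robust.
\item[(c)] If $\Omega$ is bounded, some set of $D$ points is stable and robust.
\item[(d)] Almost every set of $D+1$ points is determining, even for
$\Omega=\C^d$.
\end{enumerate}
\end{theorem}

The new assertions are (a) and (b). They apply in particular to the Nyquist
strips used in \cite{CL}. Parts (c) and (d) hold for all $d$ and $n$, and adapt
the arguments of \cite{BJJM} and \cite{So}.

Section 2 proves the upper bounds. Section 3 reduces the lower bounds to the
existence of a single rigid configuration of $2n$ frequencies. Sections 4 and 5
construct such configurations, and Section 6 shows that they exist in every
large size. Section 7 gives concrete instances.

\section{Avoiding the limits}

From now on $N\ge2$ and $D=(d+1)(N-1)$. For Theorem \ref{main} we take $N=2n$,
so that the differences $f-g$ are the elements of $E_N(\Omega)$. All dimensions
are complex.

One observation is used repeatedly. Consider finitely many closed algebraic
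cones in a finite-dimensional space of polynomials. Choose a nonzero polynomial
in each of their components of positive dimension, and a real point $x$ at which
none of these vanishes. The condition $p(x)=0$ then lowers the dimension of each
such component. Repeating this, we find $m$ real points $X$ such that each of
the cones $A$ satisfies
\begin{equation}\label{cut}
\dim(A\cap L_X)\le\max(\dim A-m,0),\qquad L_X=\{p:\ p|_X=0\}.
\end{equation}

We first need coordinates that behave well when frequencies coalesce. For
$\phi=(\phi_1,\dots,\phi_N)$ and $0\le k<N$, let $u_{ik}(t;\phi)$ solve
\[
\prod_{j=1}^N\Bigl(\frac{d}{dt}-\phi_{ji}\Bigr)u=0,\qquad
u^{(l)}(0)=\delta_{kl},\quad 0\le l<N.
\]
This function is entire in $(t,\phi)$, and $u_{ik}(t;0)=t^k/k!$. A sum $h$ with
frequencies $\phi$ satisfies the $i$th equation in the variable $x_i$. Hence
\[
h(x)=H(\phi,\gamma;x):=\sum_{k\in\{0,\dots,N-1\}^d}\gamma_k
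\prod_{i=1}^d u_{ik_i}(x_i;\phi),\qquad \gamma_k=\partial^kh(0).
\]

Let $U$ be the Zariski closure of the set of pairs $(\phi,\gamma)$ that come from
sums with $\phi_N=0$. Such sums have $D+1$ parameters, so $U$ is irreducible of
dimension at most $D+1$. Its proper subvariety $U_0=U\cap\{\phi=0\}$ has dimension
at most $D$, and $H$ identifies it with a cone of polynomials. By \eqref{cut}
there is a set $X$ of $D$ real points on which no nonzero element of $U_0$
vanishes.

The part of $U$ where $\|\gamma\|=1$ and all $\|\phi_j\|\le1$ is compact.
Consequently there are $\rho,\eta>0$ such that
\[
\max_{x\in X'}|H(\phi,\gamma;x)|\ge\eta\|\gamma\|
\]
whenever $(\phi,\gamma)\in U$, all $\|\phi_j\|\le\rho$, and $X'$ is within $\rho$
of $X$. For these $\phi$, on any bounded set of $x$, the function $|H|$ is at most
a constant times $\|\gamma\|$. A sum whose frequencies have norm at most $\rho/2$
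is reduced to this case on division by $\exp\langle\phi_N,x\rangle$. Rescaling
$x$ now proves Theorem \ref{main}(c).

For (d), normalize a nonzero sum by $\alpha_N=1$ and $\phi_N=0$. The parameters of
the nonzero normalized sums form an open subset of $\C^D$. Suppose that those
vanishing at the first $i$ sample points form an analytic set of dimension at
most $D-i$. Choose one sum in each of its countably many irreducible components.
Almost every real point is a zero of none of them, and sampling there lowers the
dimension. After $D+1$ steps the set is empty. The non-determining tuples form a
$\sigma$-compact set, so Fubini's theorem applies and proves (d).

\section{Rigid cancellations}

Let $\ell_1,\dots,\ell_N\in\C^{d+1}$ represent distinct points of $\PP^d$, let
$s\ge1$, and suppose that nonzero weights $\alpha_j$ satisfy
\begin{equation}\label{cancel}
\sum_{j=1}^N\alpha_jG(\ell_j)=0\quad\text{for all forms $G$ of degree $s-1$}.
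\end{equation}
Writing $\partial_w$ for the derivative in direction $w$, consider the linear
system
\begin{equation}\label{flex}
\sum_{j=1}^N(\partial_{w_j}F)(\ell_j)=0\quad\text{for all forms $F$ of degree $s$}
\end{equation}
in the unknowns $w_1,\dots,w_N\in\C^{d+1}$. By \eqref{cancel} it has the solutions
$w_j=\alpha_jv$, $v\in\C^{d+1}$. If it has no others, we speak of a \emph{rigid
cancellation} of size $N$ in dimension $d$. It is enough to check that the
solution space has dimension at most $d+1$.

A rigid cancellation stays rigid when a zero coordinate is appended to each
$\ell_j$. Indeed, forms not involving the new variable show that the old
components of a solution are $\alpha_jv$. Forms linear in the new variable show
that the new components $\beta_j$ satisfy $\sum\beta_jG(\ell_j)=0$ in degree
$s-1$. Then $w_j=(\beta_j,0,\dots,0)$ solves the old system, so $\beta$ is a
multiple of $\alpha$.

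We now assume that a rigid cancellation is given and derive the lower bounds.
The notion is unaffected by linear changes of coordinates and by the replacement
of $(\ell_j,\alpha_j)$ with $(t_j\ell_j,t_j^{1-s}\alpha_j)$, $t_j\ne0$. So we may
take $\ell_j=(1,\phi_j)$, with $(\alpha,\phi)$ a point $y_0$ of
\[
\Sigma=\{y=(\alpha,\phi):\ \phi_N=0,\ \phi_{11}=1\}\cong\C^D .
\]
The homogeneous Taylor terms of the exponential sum with parameters $y$ are
\[
M_k(y)=\frac1{k!}\sum_{j=1}^N\alpha_j\langle\phi_j,x\rangle^k .
\]
Condition \eqref{cancel} says that $M_k(y_0)=0$ for $k<s$.

Rigidity makes $M=(M_0,\dots,M_s)$ an immersion at $y_0$. To see this, note that
$M$ encodes the functional $F\mapsto\sum\alpha_jF(\ell_j)$ in degree $s$. By
Euler's identity, a tangent vector $(\dot\alpha,\dot\phi)$ in the kernel of $dM$
gives the solution
\[
w_j=\frac{\dot\alpha_j}{s}\,\ell_j+\alpha_j(0,\dot\phi_j)
\]
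of \eqref{flex}. Thus $w_j=\alpha_j(v_0,v')$, which means
$\dot\alpha_j=sv_0\alpha_j$ and $\dot\phi_j=v'-v_0\phi_j$. The equations of
$\Sigma$ force first $v'=0$ and then $v_0=0$.

Next we shrink the frequencies, using a weighted version of the standard
deformation to the normal cone. Let $\Pi_s$ be the space of polynomials of degree
at most $s$, and write $p_k$ for the part of degree $k$ of $p\in\Pi_s$. Let
$V\subset\Sigma\times\C\times\Pi_s$ be the closure of
\[
\Bigl\{\Bigl(y,\varepsilon,\sum_{k\le s}\varepsilon^{k-s}M_k(y)\Bigr):\
\varepsilon\ne0\Bigr\}.
\]
Here and below, the Zariski and Euclidean closures of a constructible set agree.
The variety $V$ is irreducible of dimension $D+1$, and its points
$(y,\varepsilon,p)$ satisfy
\begin{equation}\label{graph}
M_k(y)=\varepsilon^{s-k}p_k,\qquad 0\le k\le s.
\end{equation}
The function
\[
T(y,\varepsilon,p;x)=p(x)+\sum_{k>s}\varepsilon^{k-s}M_k(y)(x)
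\]
is entire in all its arguments. On $V$ we have
\begin{equation}\label{T}
T=\varepsilon^{-s}\sum_{j=1}^N\alpha_j\exp(\langle\varepsilon\phi_j,x\rangle)
\quad\text{if }\varepsilon\ne0,\qquad\quad T=p(x)\quad\text{if }\varepsilon=0 .
\end{equation}

The hypersurface $V_0=V\cap\{\varepsilon=0\}$ has pure dimension $D$ and contains
$(y_0,0,M_s(y_0))$. Let $W$ be an irreducible component through this point, and
let $\pi:W\to\Pi_s$ be the projection. On $W$ the polynomial $p$ determines $M(y)$
by \eqref{graph}. As $M$ is injective near $y_0$, our point is isolated in its
fibre. Therefore
\[
A=\overline{\pi(W)}\quad\text{has dimension }D.
\]
The connected group $\C^*$ acts on $V_0$ by scaling $\alpha$ and $p$. It preserves
$W$, so $A$ is a cone. By \eqref{T}, each element of $A$ is a locally uniform
limit of $N$-term sums whose frequencies tend to $0$.

Take $N=2n$ and fix an interior point $\omega$ of $\Omega$. If $|X|<D$, the cone
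$A$ contains a nonzero $p$ that vanishes on $X$. Multiply the sums approximating
$p$ by $\exp\langle\omega,x\rangle$, and split each into a difference of two
$n$-term sums. Eventually all frequencies lie in $\Omega$. The right side of
\eqref{stable} tends to zero, while the left side has a positive limit. This
proves (a).

For (b) we need an exponential sum that vanishes exactly. Let $W^\circ$ consist of
the points of $W$ that lie on no other component of $V_0$, are isolated in their
$\pi$-fibre, and have nonzero $\alpha_j$ and distinct $\phi_j$. It is nonempty,
Zariski open and $\C^*$-invariant. Hence $A\setminus\pi(W^\circ)$ lies in a closed
cone $B$ of dimension at most $D-1$. Consider the tuples $X\in(\C^d)^{D-1}$ with
\begin{equation}\label{generic}
\dim(A\cap L_X)\le1,\qquad B\cap L_X=\{0\}.
\end{equation}
They form a Zariski open set, by semicontinuity of fibre dimension for the
projectivized cones. This set is nonempty by \eqref{cut}.

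Given such an $X$, choose $0\ne p\in A\cap L_X$ and $w\in W^\circ$ with $\pi(w)=p$.
The $D-1$ equations $T(\,\cdot\,;x)=0$, $x\in X$, define an analytic subset of $V$
of dimension at least $2$ at $w$. Near $w$ its intersection with $V_0$ is
$\pi^{-1}(A\cap L_X)$, which has dimension at most $1$ there. So there are
solutions with $\varepsilon\ne0$ arbitrarily close to $w$. By \eqref{T} they are
sums that vanish on $X$ and have exactly $2n$ terms, with arbitrarily small
frequencies. Multiplying by $\exp\langle\omega,x\rangle$ and splitting as before
proves (b) for $m=D-1$. For smaller $m$, every tuple outside a proper algebraic
subset extends to one satisfying \eqref{generic}. We have obtained the following.

\begin{proposition}\label{reduce}
If a rigid cancellation of size $2n$ exists in dimension $d_0$, then parts (a) and
(b) of Theorem \ref{main} hold for this $n$ and all $d\ge d_0$.
\end{proposition}

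\section{Arranging the nodes}

Our starting point is a family of arithmetically Gorenstein point sets in $\PP^3$.
Such sets, cut out by Pfaffians, are classical \cite{BE,GM}. We need a nested
family and precise information on interpolation of gradients.

Let $S=\C[z_0,\dots,z_3]$, with $S_m$ the forms of degree $m$ and $S_m=0$ for
$m<0$. Fix linear forms $L_0,L_1,\dots$, any four of which are independent. For
$k\ge5$ put $\tau=\lfloor(k-1)/2\rfloor$ and take a cycle with vertices
$1,\dots,2\tau+1$, indexed modulo $2\tau+1$. Give the edge $\{i,i+1\}$ the label
$b_i=L_i$, $1\le i\le2\tau+1$, except that $b_1=L_0L_1$ when $k$ is even. The
degrees of the labels add up to $k$.

Deleting vertex $i$ leaves a path with a unique perfect matching. The product of
its labels is
\[
g_i=b_{i+1}b_{i+3}\cdots b_{i+2\tau-1}.
\]
Its degree $e_i$ is $\tau$ for odd $k$, and $\tau$ or $\tau+1$ for even $k$. We have
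the relations
\begin{equation}\label{syz}
b_{i-1}g_{i-1}=b_ig_{i+1},
\end{equation}
of degree $k-e_i$. This degree is $\tau+1$ for odd $k$ and at most $\tau+2$ for
even $k$.

Let $Z_k\subset\PP^3$ be the common zero set of the $g_i$. At any point at most
three labels vanish. If at most two edges are removed from the cycle, a matching
that misses just one vertex survives. If three are removed, no such matching
survives exactly when all three remaining paths have an odd number of vertices.
Thus $Z_k$ consists of the points
\[
b_i=b_j=b_l=0,\qquad 1\le i<j<l\le2\tau+1,\quad j-i\text{ and }l-j\text{ odd}.
\]
At such a point, each of the three vanishing labels equals some generator up to a
unit, because there is a matching that avoids the other two. So the gradients of
the $g_i$ have rank $3$ there.

The description shows that $Z_k\subset Z_{k+2}$, and that $Z_{k-1}\subset Z_k$ for
even $k$. Each edge belongs to $\binom{\tau+1}2$ admissible triples, which gives
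\begin{equation}\label{Nk}
N_k:=|Z_k|=\begin{cases}k(k^2-1)/24,&k\text{ odd},\\ k(k^2-4)/24,&k\text{ even}.\end{cases}
\end{equation}
These numbers increase with $k$.

Up to sign, the $g_i$ are the submaximal Pfaffians of the skew-symmetric matrix
with entries $b_i$ at $(i,i+1)$, $-b_i$ at $(i+1,i)$, and zeros elsewhere. Their
ideal $I$ has codimension $3$. By the theorem of Buchsbaum and Eisenbud \cite{BE},
$S/I$ is then Gorenstein and $I$ has the resolution
\begin{equation}\label{res}
0\to S(-k)\to\bigoplus_iS(e_i-k)\to\bigoplus_iS(-e_i)\to I\to0 .
\end{equation}
Being Cohen--Macaulay and generically reduced, $S/I$ is reduced. Hence $I$ is the
full ideal of $Z_k$, and no nonzero form of degree less than $\tau$ vanishes on
$Z_k$.

Fix a representative $z\in\C^4$ of each point. We use the Cayley--Bacharach theorem
for Gorenstein point sets \cite{DGO}, with the degree read off from \eqref{res}.
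It says that the Hilbert function of $Z_k$ satisfies $h(m)+h(k-4-m)=N_k$, and that
the unique relation $(\alpha_z)$ among the evaluations in degree $k-4$ has no zero
entry. Comparing dimensions, we get for every $m$ and every $\beta\in\C^{Z_k}$
\begin{equation}\label{dual}
\sum_{z\in Z_k}\alpha_z\beta_zG(z)=0\ \text{ for all }G\in S_m
\quad\Longleftrightarrow\quad \beta\in S_{k-4-m}\big|_{Z_k}.
\end{equation}

We turn to gradients. Let $m=k-4+r$, where $r\ge3$, or $r\ge2$ if $k$ is odd.
Suppose that vectors $v_z\in\C^4$ satisfy
\begin{equation}\label{grad}
\sum_{z\in Z_k}\alpha_z(\partial_{v_z}G)(z)=0,\qquad G\in S_m.
\end{equation}
Insert the multiples of $g_i$. By \eqref{dual}, the function
$z\mapsto(\partial_{v_z}g_i)(z)$ is the restriction of a form $h_i\in S_{e_i-r}$.
Differentiating \eqref{syz} gives
\[
b_{i-1}h_{i-1}=b_ih_{i+1}\quad\text{on }Z_k .
\]
The degree $k-e_i-r$ of this equation is less than $\tau$, so it holds identically.
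Since the cycle has odd length, all the quotients $h_i/g_i$ coincide. The $g_i$
have no common factor, so the common quotient is a polynomial. It is homogeneous
of negative degree, hence zero.

It follows that $v_z$ annihilates the gradients of all the $g_i$ at $z$, so
$v_z=\beta_zz$ for a scalar $\beta_z$. Now Euler's identity, \eqref{grad} and
\eqref{dual} give $\beta=0$. The $4N_k$ gradient conditions are therefore
independent on $S_m$.

For odd $k$ we have $\dim S_{k-2}=\binom{k+1}3=4N_k$. So no nonzero form of degree
$k-2$ is singular at all points of $Z_k$. The same follows for smaller positive
degrees, on multiplying by a power of a linear form. For even $k$ we apply this to
$Z_{k-1}\subset Z_k$. The two facts that we keep are the following.

\begin{proposition}\label{nodes}
Let $k\ge5$.
\begin{enumerate}
\item[(i)] For $m\ge k-1$, the gradient of a form in $S_m$ can be prescribed
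arbitrarily on $Z_k$.
\item[(ii)] No nonzero form in $S_{k-4}$ has zero gradient on all of $Z_k$.
\end{enumerate}
\end{proposition}

\section{Making the cancellation rigid}

The set $Z_k$ carries a cancellation in degree $k-4$, but we control its gradients
only a few degrees higher. We bridge this distance by embedding $\PP^3$ with forms
of degree $c\ge3$, so that one degree in the new coordinates amounts to $c$ degrees
in the old ones. That a Veronese embedding removes deformations of a cone is an
idea from singularity theory, see Schlessinger \cite{Sch} and Pinkham \cite{Pi}.
Here we must also control the new normal directions, and leave room for extra
nodes.

Let $a=(a_0,\dots,a_d)$, $a_i\in S_c$, define a closed embedding of $\PP^3$ in
$\PP^d$. Denote its image by $Y$ and the ideal sheaf of $Y$ by $\cI_Y$. Put
$k=c(s-1)+4$, and assume that
\begin{equation}\label{hyp1}
H^1(\PP^d,\cI_Y(s))=H^1(\PP^d,\cI_Y^2(s))=0,\qquad
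\tau=\lfloor(k-1)/2\rfloor\ge16c .
\end{equation}
Note that $cs=k+c-4\ge2\tau$. Let $k'$ and $N$ satisfy
\begin{equation}\label{hyp2}
\begin{gathered}
k\le k'\le k+c-3,\qquad k'\equiv k\pmod 2,\\
N_k\le N\le N_{k'},\qquad N-N_k\le\binom{\tau-5c+3}{3}.
\end{gathered}
\end{equation}
Take a general set $P$ of $N-N_k$ points of $\PP^3$, and put $Z=Z_k\cup P$. We
first bound the solution space of \eqref{flex} for the vectors $a(z)$, $z\in Z$.

Regard the conormal bundle $\cC=\cI_Y/\cI_Y^2$ as a bundle on $\PP^3$. From here
on twists of $\cC$ and $\cO$ refer to $\PP^3$. Put $E=\cC(cs)$. The solution space
of \eqref{flex} is dual to the cokernel of the map that sends a form of degree $s$
on $\PP^d$ to its first-order jets at the points of $a(Z)$. Each such jet restricts
to a jet on $Y$, and the kernel of this restriction is the fibre of $E$. By
\eqref{hyp1}, the forms of degree $s$ map onto $S_{cs}$, and those vanishing on $Y$
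map onto $H^0(E)$. By the snake lemma, the dimension of the solution space is at
most the sum of the dimensions of the cokernels of
\begin{equation}\label{two}
S_{cs}\to\bigoplus_{z\in Z}\C^4,\quad G\mapsto(\nabla G(z))_z,
\qquad\text{and}\qquad H^0(E)\to E|_Z .
\end{equation}

The first map is onto when $P\subset Z_{k'}\setminus Z_k$, by Proposition
\ref{nodes}(i), because $cs\ge k'-1$. Surjectivity is an open condition, so it is
onto for general $P$.

For the second map we use the exact sequence
\begin{equation}\label{conormal}
0\to\cC\to\cO(-c)^{d+1}\xrightarrow{\ J\ }\cO(-1)^4\to0,
\end{equation}
where $J$ is the Jacobian matrix of $a$. It results from the Euler sequences of
$\PP^d$ and $\PP^3$, and has four consequences.
\begin{enumerate}
\item $H^2(\cC(m))=0$ for every $m$, since line bundles on $\PP^3$ have no $H^1$
or $H^2$.
\item $H^1(\cC(m))=0$ for $m\ge16c-18$. This group is the cokernel of
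$J:S_{m-c}^{d+1}\to S_{m-1}^4$. The $4\times4$ minors of $J$ annihilate the cokernel
module. They have degree $4c-4$ and no common zero, so four general combinations of
them form a regular sequence. Their ideal thus contains all forms of degree at
least $4(4c-5)+1=16c-19$.
\item $\cC(5c-4)$ is generated by global sections, namely by the vectors of
$4\times4$ minors that Cramer's rule attaches to five columns of $J$.
\item $\dim H^3(\cC(c-4))=d+1$. This group is Serre dual to $H^0(\cC^\vee(-c))$,
which we read off from the dual sequence
$0\to\cO(1-c)^4\to\cO^{d+1}\to\cC^\vee(-c)\to0$.
\end{enumerate}

Sheafify \eqref{res} and tensor it with $E$. We have $H^1(E(-e_i))=0$, because
$cs-e_i\ge\tau-1\ge16c-18$, and also $H^2(E(e_i-k))=0$. Splitting the resolution
into two short exact sequences gives an injection
\[
H^1(\cI_{Z_k}\otimes E)\hookrightarrow H^3(E(-k))=H^3(\cC(c-4)).
\]
The cokernel of $H^0(E)\to E|_{Z_k}$ embeds in the group on the left, so its
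dimension is at most $d+1$.

Adding $P$ does not enlarge this cokernel. Indeed, consider the sections
$g_1G\sigma$ of $E$, where $\sigma\in H^0(\cC(5c-4))$ and $G$ has degree
$cs-e_1-5c+4\ge\tau-5c$. They vanish on $Z_k$. A general $P$ avoids $g_1=0$, and
by \eqref{hyp2} it imposes independent conditions on $G$. So these sections span
$E|_P$. Altogether, the solution space of \eqref{flex} for $a(Z)$ has dimension at
most $d+1$.

It remains to give the points of $P$ nonzero weights. Let the representatives $z$
of $Z_k$ move to nearby vectors $z'$, and consider
\[
(z')_{z\in Z_k}\ \longmapsto\ \Bigl(G\mapsto\sum_{z\in Z_k}\alpha_zG(z')\Bigr)\in S_{k-4}^* .
\]
This map vanishes at $z'=z$ and is a submersion there, by Proposition
\ref{nodes}(ii). Hence, for small $t\ne0$, there are $z'$, tending to $z$ with $t$,
such that
\[
\sum_{z\in Z_k}\alpha_zG(z')+t\sum_{z\in P}G(z)=0,\qquad G\in S_{k-4}=S_{c(s-1)} .
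\]
The images under $a$ of these $N$ points are distinct in $\PP^d$ and satisfy
\eqref{cancel} with nonzero weights. The dimension of the solution space of
\eqref{flex} cannot increase under a sufficiently small perturbation. This
completes the construction.

\begin{proposition}\label{rigid}
Let $c\ge3$, and let forms of degree $c$ embed $\PP^3$ in $\PP^d$. Under the
assumptions \eqref{hyp1} and \eqref{hyp2}, there is a rigid cancellation of size
$N$ in dimension $d$.
\end{proposition}

\section{Reaching every large sparsity}

For each $c\ge3$, eight general forms of degree $c$ embed $\PP^3$ in $\PP^7$,
because the secant variety of a threefold has dimension at most $7$. The image $Y$
has degree $c^3$.

We use two published results. A smooth projective variety of degree $\delta$ is cut
out as a scheme by hypersurfaces of degree $\delta$ \cite{Mu}. If a smooth
$Y\subset\PP^d$ of codimension $e$ is cut out as a scheme by hypersurfaces of
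degree $\delta$, then by \cite[Proposition 1]{BEL}
\begin{equation}\label{bel}
H^i(\PP^d,\cI_Y^q(s))=0\qquad\text{for } i\ge1,\ q\ge1,\ s\ge(q+e-1)\delta-d .
\end{equation}
In our case the vanishing in \eqref{hyp1} therefore holds for $s\ge5c^3$.

For one fixed $c$, the ranges \eqref{hyp2} leave gaps. We avoid these by letting $c$
depend on $N$. Given a large $N$, define $\kappa$ by $N_\kappa\le N<N_{\kappa+1}$.
Let $c$ be the least prime that does not divide
\[
\kappa(\kappa-1)(\kappa-2)(\kappa-3).
\]
Then $c\ge5$. The product of the primes below $c$ is at most $\kappa^4$, so
Chebyshev's estimate gives $c=O(\log\kappa)$. Write
\[
\kappa-4=c(s-1)+r,\qquad 0\le r<c .
\]
None of $r+1,\dots,r+4$ is divisible by $c$, whence $r\le c-5$.

Put $k=\kappa-r$, and let $k'$ be the one of $\kappa+1,\kappa+2$ that has the parity
of $k$. Then $k'\le k+c-3$ and $N_k\le N\le N_{k'}$. As $\kappa\to\infty$, we have
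$s\sim\kappa/c$ and $\tau\sim\kappa/2$, so eventually $s\ge5c^3$ and $\tau\ge16c$.
Finally, by \eqref{Nk},
\[
N-N_k=O(\kappa^2\log\kappa),\qquad\text{whereas}\qquad
\binom{\tau-5c+3}3\sim\frac{\kappa^3}{48}.
\]
All the assumptions of Proposition \ref{rigid} hold. We conclude:

\begin{theorem}\label{exist}
There is an absolute constant $N_*$ such that a rigid cancellation of size $N$
exists in dimension $d$ for all $N\ge N_*$ and $d\ge7$.
\end{theorem}

Together with Proposition \ref{reduce} and Section 2, this proves Theorem
\ref{main}.

It also settles, in this range, the dimension on which the construction of
\cite[Theorem 1.12]{BJJM} depends. Let $\mathcal H_0$ be the locus of smoothable
subschemes of $\C^d$ of length $N$ that are supported at the origin. It is a proper
closed subset of the irreducible variety of smoothable schemes with barycentre $0$.
So $\dim\mathcal H_0\le d(N-1)-1$.

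Conversely, let $p$ belong to the cone $A$ of Section 3, whose construction did not
need $N$ to be even. Approximate $p$ by sums with $N$ distinct frequencies tending
to $0$. Along a subsequence, their frequency sets converge to some
$\Gamma\in\mathcal H_0$. Every polynomial $Q$ in the ideal of $\Gamma$ is a limit of
polynomials of bounded degree that vanish on these sets. Hence $Q(\partial)p=0$.
These equations confine $p$ to an $N$-dimensional space determined by $\Gamma$, so
$D=\dim A\le\dim\mathcal H_0+N$. The two bounds agree.

\begin{corollary}
For $d\ge7$ and $N\ge N_*$ we have $\dim\mathcal H_0=d(N-1)-1$. Thus the schemes
supported at a single point contain a divisor of the smoothable component of the
Hilbert scheme of $N$ points in $\C^d$.
\end{corollary}

\section{Numerical illustration}

The smallest rigid cancellation has $N=2$, $s=1$ and $\alpha=(1,-1)$. System
\eqref{flex} reads $w_1+w_2=0$. The limits of two coalescing exponentials are the
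affine functions, and it takes $D=d+1$ points to determine them. For $n=1$ the count
of \cite{CL} and ours coincide.

The first set of Section 4 is $Z_5$. Its points correspond to the triples of planes
$123$, $125$, $145$, $234$ and $345$. They satisfy one linear relation, and the $20$
gradient values at these five points determine a cubic form in four variables.

For an explicit instance of the lower bound take $c=3$ and all $20$ cubic monomials,
so that $d=19$. The image has codimension $16$ and is cut out by quadrics, so
\eqref{bel} gives the required vanishing for $s\ge15$. With $s=32$ we find
\[
k=k'=97,\qquad \tau=48=16c,\qquad N=N_{97}=38\,024 .
\]
Proposition \ref{rigid} applies with $P$ empty. For $n=19\,012$ terms in $19$
variables, the collision-free method of \cite{CL} uses $380\,240$ samples. The
smallest stable or robust set for a bounded $\Omega$ has exactly $760\,460$ points.

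\section{Conclusion}

For $d\ge7$, large $n$ and a bounded frequency set with nonempty interior in $\C^d$,
a fixed design that is stable or robust needs exactly $(d+1)(2n-1)$ points. This is
twice the count of Cuyt and Lee, less $d+1$.

The constant $n_0$ that our proof provides is very large, and we do not claim that
seven is the smallest dimension in which the formula holds. The sums that defeat a
smaller design have tightly clustered frequencies, so a separation assumption changes
the problem. Finally, Theorem \ref{main} does not exclude special determining sets with
fewer than $(d+1)(2n-1)$ points. In its range, any such set is unstable and loses
uniqueness under arbitrarily small displacements.

\end{document}
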